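\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tp}{^{\top}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Uniform bounded deterioration of BFGS preconditioners in Inexact Newton methods for symmetric eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the BFGS preconditioners proposed by Bergamaschi and Mart\'inez for the Newton computation of a simple leftmost eigenvalue $\lambda_1$ of a symmetric positive definite matrix. Their bounded deterioration theorem assumes exact inner solves. It lets the distance $\|E_k\|$ of the preconditioned Jacobian from the identity grow at each step by a multiple of the square root of the eigenvector error $\|e_k\|$. Suppose that the initial Rayleigh Quotient is below $(\lambda_1+\lambda_2)/2$, and that the corrections satisfy a Galerkin condition and have relative energy error at most $\eta<1/2$. We prove that $\|E_k\|^2\le\|E_0\|^2+K(\|e_0\|^2+\eta^2)$, with $K$ independent of $k$, and that the condition numbers stay bounded. Thus the inner errors do not accumulate, even when they are not summable. Both exponents are optimal, and so is the threshold $1/2$ for general Galerkin corrections. If the inner solver is the Conjugate Gradient method with the full-memory updated preconditioner, the condition numbers stay bounded for any tolerance below one, with constants that depend on the dimension. Near the solution no tolerance is needed. In both of these cases, two inner iterations per step are enough for superlinear convergence.
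\end{abstract}

\section{Introduction}
Let $A$ be a symmetric positive definite (SPD) matrix of order $n$, with eigenvalues
\[ \lambda_1<\lambda_2\le\dots\le\lambda_n \]
and orthonormal eigenvectors $v_1,\dots,v_n$. Given a unit vector $u_k$, the Newton method on the sphere looks for a correction $s_k\perp u_k$ by approximately solving
\begin{equation}\label{corr}
J_ks=-r_k,\qquad J_k=\Pi_k(A-\theta_kI)\Pi_k,\qquad r_k=Au_k-\theta_ku_k ,
\end{equation}
where $\theta_k=u_k\tp Au_k$ and $\Pi_k=I-u_ku_k\tp$. The next iterate is $u_k+s_k$, normalized. System (\ref{corr}) is also the correction equation of the Jacobi-Davidson method \cite{SV}. Notay \cite{notay} showed that it is positive definite on $u_k^\perp$ when $\theta_k<(\lambda_1+\lambda_2)/2$, so that the Preconditioned Conjugate Gradient (PCG) method applies.

Bergamaschi and Mart\'inez \cite{BM} precondition these systems by matrices $P_k$ obtained from an initial one through BFGS updates, in which the secant vector $r_{k+1}-r_k$ is replaced by $-r_k$. With $E_k=I-J_k^{1/2}P_kJ_k^{1/2}$ and $e_k=u_k-v_1$, their main result \cite[Theorem 3.7]{BM} is the bounded deterioration estimate
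\begin{equation}\label{old}
\|E_{k+1}\|\le\|E_k\|+K\sqrt{\|e_k\|}
\end{equation}
for $\|e_0\|$ small. Convergence of the Newton process is assumed, and the constant produced by the proof contains a factor $2^k$. The proof also uses $J_ks_k=-r_k$. In practice PCG is stopped at a fixed tolerance or after a fixed number of iterations, and then $(s_k,-r_k)$ is not a secant pair for $J_k$, not even in the limit.

Bounded deterioration goes back to Broyden, Dennis and Mor\'e \cite{BDM}, and the classical argument needs summable errors in the secant pairs. For a fixed matrix and exact pairs, it is known that BFGS-type updates do not expand the spectrum beyond the hull of the old spectrum and the point $1$, see \cite{GST}. For nonlinear systems with nonsingular SPD Jacobian and true secant pairs, it is proved in \cite{BBM} that $\|I-P_kJ_k\|$ stays small if both the initial point and the initial preconditioner are accurate enough. This result is restated in \cite{BMM}, for forcing terms tending to zero, together with a one-step analysis of the SR1 update. Other work on the eigenvalue problem concerns tuned and spectral preconditioners \cite{M16,BM17}. The BFGS method with noisy secant pairs is analyzed in \cite{XBN}, where the pairs are modified to control the noise. We know of no earlier bound, uniform in $k$, for the update of \cite{BM} with a constant inner tolerance.

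The main contribution of this paper is such a bound. Assume $\theta_0<(\lambda_1+\lambda_2)/2$. Assume also that the corrections satisfy the Galerkin condition, as PCG iterates do, and that their relative errors $\eta_i$ in the energy norm are at most some $\eta_*<1/2$. We prove that
\begin{equation}\label{new}
\|E_k\|^2\le\|E_j\|^2+K\Big(\frac{\theta_j-\lambda_1}{\lambda_1+\lambda_2-2\theta_0}+\max_{j\le i<k}\eta_i^2\Big)\qquad\text{for all } j<k ,
\end{equation}
together with relative bounds on both extremal eigenvalues of $P_kJ_k$. The constant depends only on $\eta_*$ and on three dimensionless initial quantities. It does not otherwise involve $k$, $n$ or $\lambda_n$. For exact solves, (\ref{new}) raises the exponent $1/2$ in (\ref{old}) to $1$, and to $2$ when $\|E_k\|$ is bounded away from zero.

The inner errors enter (\ref{new}) through a maximum and not through a sum. The reason is that the damage done by an inexact update can be confined to a rank-one term along the linear residual. This residual is essentially the next right-hand side, and the next update removes most of the damage.

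The orders of both error terms in (\ref{new}) are optimal, and at $\eta_i=1/2$ there are Galerkin corrections for which $\|E_k\|$ is unbounded. PCG with the updated preconditioner behaves better. For this solver we obtain bounded condition numbers for every tolerance below one, and with no tolerance at all near the solution. In both cases convergence is superlinear if at least two inner iterations are made. This second result is for the full-memory update, and its constants depend on $n$. It uses the trace and log-determinant function of Byrd and Nocedal \cite{BN}, a relative of Kaporin's condition number \cite{kaporin}. Exact arithmetic is assumed throughout.

Section 2 describes the update and the admissible corrections, and Section 3 proves the main theorem. Section 4 treats PCG beyond the threshold $1/2$. Section 5 shows that the main theorem is sharp, and Section 6 contains some final remarks.

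\section{BFGS update with inexact corrections}
We always assume that
\begin{equation}\label{start}
\alpha:=\lambda_1+\lambda_2-2\theta_0>0,\qquad r_0\neq0,\qquad \hP_0 \text{ is SPD}.
\end{equation}
Let $\U_k=u_k^\perp$ and $b_k=-r_k$, and let $g_k=b_k-J_ks_k$ be the linear residual. We call $s_k$ a \emph{Galerkin correction} if
\[ s_k\in\U_k,\qquad s_k\ne0,\qquad s_k\tp g_k=0 . \]
The exact solution of (\ref{corr}) has this property. So does every PCG iterate started from zero, whatever the SPD preconditioner. All corrections in this paper are Galerkin. We set
\[ \tau_k=s_k\tp b_k=s_k\tp J_ks_k,\qquad \beta_k=\sqrt{1+\|s_k\|^2},\qquad u_{k+1}=\frac{u_k+s_k}{\beta_k}. \]
The preconditioners of \cite{BM} are $P_k=\Pi_k\hP_k\Pi_k$, where
\begin{equation}\label{bfgs}
\hP_{k+1}=\frac{s_ks_k\tp}{\tau_k}+\Big(I-\frac{s_kb_k\tp}{\tau_k}\Big)\hP_k\Big(I-\frac{b_ks_k\tp}{\tau_k}\Big).
\end{equation}
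As in \cite[Remark 3.1]{BM}, the matrices $J_k$, $P_k$ and $E_k$ are regarded as operators on $\U_k$. Lemma \ref{newton} will show that $J_k$ is SPD there. We give $\U_k$ the inner product and norm
\[ \ip{x}{y}_k=x\tp J_k^{-1}y,\qquad |x|_k=\ip xx_k^{1/2}, \]
and measure the accuracy of the correction by
\[ \eta_k=\frac{|g_k|_k}{|b_k|_k},\qquad \zeta_k=\frac{|g_k|_k^2}{\tau_k}=\frac{\eta_k^2}{1-\eta_k^2}. \]
The last equality holds because the Galerkin condition gives $|b_k|_k^2=\tau_k+|g_k|_k^2$. The number $\eta_k<1$ is the relative error of $s_k$ in the $J_k$-norm, which is the quantity minimized by PCG. Note that $\eta_k<1/2$ is equivalent to $\zeta_k<1/3$.

\section{Theoretical analysis of the updated preconditioners}
\subsection{The leftmost eigenpair}
\noindent{\bf Notation.} We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x\tp Mx$. The smallest and largest eigenvalues of $P_kJ_k$ are $\mu_k$ and $L_k$, and $\kappa_k=L_k/\mu_k$. They are the extreme values of $x\tp\hP_kx/|x|_k^2$ on $\U_k$, and
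\[ \|E_k\|=\max\{L_k-1,\,1-\mu_k\}. \]
We also set
\[ \xi_k=\frac{\theta_k-\lambda_1}{\alpha},\qquad N_k=\alpha\,u_k\tp\hP_ku_k,\qquad d_k=\frac{b_k}{|b_k|_k}. \]
Replacing $A$ by $A/\alpha$ and $\hP_0$ by $\alpha\hP_0$ changes none of $u_k,\eta_k,\xi_k,N_k,P_kJ_k$. \emph{In the lemmas and in all proofs we therefore take $\alpha=1$.} When a single step is considered, we drop the index $k$ and write $+$ for $k+1$. The letter $C$ stands for constants that depend only on an upper bound for $\xi_0$.

\medskip
The first lemma shows that the process is well defined, and that its convergence need not be assumed.

\begin{lemma}\label{newton}
For every $k$, the matrix $\hP_k$ is SPD, $J_k\succeq I$ on $\U_k$, and $r_k\ne0$. Moreover $\xi_k\le|b_k|_k^2\le\xi_k(1+\xi_k)$, and
\begin{gather}
\delta_k:=\theta_k-\theta_{k+1}=\tau_k/\beta_k^2,\qquad \beta_k\Pi_kb_{k+1}=g_k-\delta_ks_k,\label{exact}\\
\xi_{k+1}\le\frac{\eta_k^2+\xi_k}{1+\xi_k}\,\xi_k .\label{rate}
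\end{gather}
\end{lemma}
\begin{proof}
We use induction, assuming $\theta\le\theta_0$, $r\ne0$ and $\hP$ SPD. For a unit vector $z\perp u$ we have $z\tp Az+u\tp Au\ge\lambda_1+\lambda_2$, so $z\tp Jz\ge1$; this is \cite[Lemma 3.1]{notay}. Hence $\tau\ge\|s\|^2>0$, and $\hP_+$ is SPD by (\ref{bfgs}).

Since $(A-\theta I)s=Js+(r\tp s)u$, we have $(A-\theta I)(u+s)=-g-\tau u$. Multiplication by $(u+s)\tp$ gives the first identity in (\ref{exact}). Then $\beta r_+=-g-\tau u+\delta(u+s)$ gives the second. In particular $\theta_+<\theta$, and $r_+\neq0$ because $s\tp(g-\delta s)<0$.

As $\theta<\lambda_2$, the vector $v_1$ is a multiple of $u+f$ for some $f\perp u$. The two components of $(A-\lambda_1I)(u+f)=0$ are $r+(J+\xi I)f=0$ and $\xi+r\tp f=0$. Thus $\xi=b\tp(J+\xi I)^{-1}b$, and the bounds on $|b|^2$ follow from $J\preceq J+\xi I\preceq(1+\xi)J$. Finally $\tau=(1-\eta^2)|b|^2\ge(1-\eta^2)\xi$, so
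\[ \delta\ge\frac{\tau}{1+\tau}\ge\frac{(1-\eta^2)\xi}{1+\xi}, \]
which is (\ref{rate}).
\end{proof}

\noindent
We shall often use the consequences $\|s_k\|^2\le\tau_k\le C\xi_k$ and $|x|_k\le\|x\|$. If $\eta_k\le\eta_*<1$ for all $k$, then (\ref{rate}) gives
\begin{equation}\label{geom}
\xi_{k+1}\le q\,\xi_k,\qquad q=\frac{\eta_*^2+\xi_0}{1+\xi_0}<1 .
\end{equation}

To compare two consecutive spaces we use the bijection
\[ T:\U_k\to\U_{k+1},\qquad Ty=y-(s\tp y)u , \]
whose inverse is the restriction of $\Pi$. We also introduce the vectors
\[ h=Js/\sqrt\tau,\qquad \gamma=g/\sqrt\tau . \]
They satisfy $|h|=1$, $|\gamma|^2=\zeta$, $\ip h\gamma=0$ and $d=(h+\gamma)/\sqrt{1+\zeta}$. The next lemma states that $T$ is an isometry up to the \emph{eigenvalue} error, and that it maps the linear residual almost onto the direction of the next right-hand side.

\begin{lemma}\label{transport}
For every $y\in\U_k$,
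\begin{gather}
(1+C\xi)^{-1}|y|^2\le|Ty|_+^2\le(1+C\xi)|y|^2,\label{T1}\\
N_+\le N+C\sqrt\xi\,(N+L_+).\label{T3}
\end{gather}
If $\zeta\le1/3$, then also
\begin{equation}\label{T2}
\big|\sqrt\zeta\,\ip{Ty}{d_+}_+-\ip y\gamma\big|\le C\xi\,|y| .
\end{equation}
\end{lemma}
\begin{proof}
For $z\in\U_k$ we have $\Pi_+z=z-(s\tp z/\beta)u_+$. Since $u_+\tp r_+=0$, it follows that
\begin{equation}\label{JJ}
z\tp J_+z-z\tp Jz=\delta\|z\|^2-\frac2\beta\,(s\tp z)(r_+\tp z).
\end{equation}
Let $m=\min\{z\tp Jz,\,z\tp J_+z\}$. From $\|z\|\le\beta\|\Pi_+z\|$ we get $\|z\|^2\le\beta^2m$. Moreover
\[ |r_+\tp z|\le|b_+|_+\|z\|_{J_+},\qquad |r_+\tp z|\le(|g|+\delta|s|)\,\|z\|_J , \]
the second inequality by (\ref{exact}). So $(r_+\tp z)^2\le C\xi m$, and (\ref{JJ}) is at most $C\xi m$ in modulus. Now $\Pi_+$ maps $\U_k$ onto $\U_{k+1}$, and $(Ty)\tp\Pi_+z=y\tp z$. Therefore
\[ |Ty|_+^2=\max_{0\ne z\in\U_k}\frac{(y\tp z)^2}{z\tp J_+z},\qquad |y|^2=\max_{0\neq z\in\U_k}\frac{(y\tp z)^2}{z\tp Jz}, \]
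and (\ref{T1}) follows.

Next, $u_+=\beta(u-\Pi_+u)$ and $\beta\|\Pi_+u\|=\|s\|$. By (\ref{bfgs}), $u\tp\hP_+u=N$. Thus $\sqrt{N_+}\le\beta\sqrt N+\|s\|\sqrt{L_+}$, and squaring gives (\ref{T3}).

Finally, (\ref{exact}) shows that $T\gamma=(\beta/\sqrt\tau)\,b_++f$, where $f=\delta\,Ts/\sqrt\tau$ and $|f|_+\le C\xi$. By (\ref{T1}), $|T\gamma|_+$ differs from $\sqrt\zeta$ by at most $C\xi$. Hence $|T\gamma-\sqrt\zeta\,d_+|_+\le C\xi$. Polarization of (\ref{T1}) gives $|\ip{Ty}{T\gamma}_+-\ip y\gamma|\le C\xi|y|$. These two estimates prove (\ref{T2}).
\end{proof}

\noindent
We now write the update in these terms. For $y\in\U_k$ let
\[ t=\ip yh=s\tp y/\sqrt\tau,\qquad p=\ip y\gamma,\qquad w=y-t(h+\gamma). \]
Then (\ref{bfgs}) gives
\begin{equation}\label{form}
\|Ty\|_{\hP_+}^2=t^2+\|w-t\sqrt\tau\,u\|_{\hP}^2 .
\end{equation}
The following inequalities are the core of the argument. They trade a rank-one term along the old right-hand side $d$ for one along the linear residual $\gamma$.

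\begin{lemma}\label{algebra}
Let $\zeta\le1/3$. Then
\begin{align}
|w|^2+2\ip wd^2&\le|y|^2+cp^2-\Big(1-\frac{3\zeta}2-\frac3c\Big)t^2&&\text{if } c\ge6,\label{A1}\\
|w|^2-\tfrac12\ip wd^2&\ge|y|^2-cp^2-\Big(1+\frac3{2c}\Big)t^2&&\text{if } c\ge3/2.\label{A2}
\end{align}
\end{lemma}
\begin{proof}
Direct expansion gives
\[ |w|^2=|y|^2-(1-\zeta)t^2-2tp,\qquad \ip wd^2=\frac{(p-\zeta t)^2}{1+\zeta}. \]
Hence
\[ |w|^2+2\ip wd^2-|y|^2-cp^2=-\frac{(1-3\zeta^2)t^2+2(1+3\zeta)tp+(c(1+\zeta)-2)p^2}{1+\zeta}. \]
The maximum of the right-hand side over $p$ is
\[ -\Big(1-\zeta\,\frac{1+3\zeta}{1+\zeta}-\frac{(1+3\zeta)^2}{(1+\zeta)(c(1+\zeta)-2)}\Big)t^2 . \]
Inequality (\ref{A1}) now follows from $(1+3\zeta)/(1+\zeta)\le3/2$, from $c(1+\zeta)-2\ge c(2+3\zeta)/3$, and from
\[ (1+\zeta)(2+3\zeta)-(1+3\zeta)^2=(1-3\zeta)(1+2\zeta)\ge0 . \]
For (\ref{A2}), the Cauchy-Schwarz inequality gives $\ip wd^2\le p^2+\zeta t^2$. So the left-hand side is at least $|y|^2-t^2-2tp-p^2/2$. It remains to use $2tp\le(c-\frac12)p^2+t^2/(c-\frac12)$ and $1/(c-\frac12)\le3/(2c)$.
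\end{proof}

\noindent
Define on $\U_k$ the quadratic forms
\[ G_k(a;x)=|x|_k^2+a\ip x{d_k}_k^2 . \]
We write $\hP_k\le\Lambda G_k(a)$ if $x\tp\hP_kx\le\Lambda G_k(a;x)$ for all $x\in\U_k$, and similarly for lower bounds. The last preliminary result shows that such bounds are passed from one step to the next. The inner error affects the parameter $a$, but it does not increase the factor $\Lambda$.

\begin{lemma}\label{step}
Let $\zeta_k\le1/3$, and let $\vartheta,\Lambda,\mu>0$.
\begin{enumerate}
\item[(a)] Suppose that $c\ge6$ and $\Lambda\big(1-\frac32\zeta_k-\frac3c-\vartheta\big)\ge1$. If $\hP_k\le\Lambda G_k(2)$, then
\[ \hP_{k+1}\le(1+Cc\xi_k)\Big(\Lambda+\frac{N_k\tau_k}\vartheta\Big)G_{k+1}(c\zeta_k). \]
\item[(b)] Suppose that $c\ge\frac32$, $c\zeta_k\le\frac12$ and $\mu\big(1+\frac3{2c}\big)\le1-\vartheta$. If $\hP_k\ge\mu G_k(-\frac12)$, then
\[ \hP_{k+1}\ge\frac{\mu}{(1+Cc\xi_k)(1+N_k\tau_k/\vartheta)}\,G_{k+1}(-c\zeta_k). \]
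\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=Ty$ and $Y=\|w-t\sqrt\tau u\|_{\hP}$, so that $x\tp\hP_+x=t^2+Y^2$ by (\ref{form}). From (\ref{T1}) and (\ref{T2}),
\begin{equation}\label{GG}
\big|G_+(\pm c\zeta;x)-(|y|^2\pm cp^2)\big|\le Cc\xi|y|^2 .
\end{equation}

(a) Set $X^2=G(2;w)$ and $\Lambda'=\Lambda+N\tau/\vartheta$. By the triangle and Cauchy-Schwarz inequalities,
\[ Y^2\le\big(\sqrt\Lambda\,X+\sqrt{N\tau}\,|t|\big)^2\le\Lambda'(X^2+\vartheta t^2). \]
Inequality (\ref{A1}) and the condition on $\Lambda$ then give $x\tp\hP_+x\le\Lambda'(|y|^2+cp^2)$. We conclude by (\ref{GG}), since $|y|^2\le C|x|_+^2\le C\,G_+(c\zeta;x)$.

(b) Set $X^2=G(-\frac12;w)$ and $\mu'=\mu/(1+N\tau/\vartheta)$. Now
\[ \mu X^2\le\big(Y+\sqrt{N\tau}\,|t|\big)^2\le(1+N\tau/\vartheta)(Y^2+\vartheta t^2). \]
Thus $x\tp\hP_+x\ge(1-\vartheta)t^2+\mu'X^2$, which is at least $\mu'(|y|^2-cp^2)$ by (\ref{A2}) and the condition on $\mu$. Since $cp^2\le c\zeta|y|^2\le|y|^2/2$, estimate (\ref{GG}) gives $G_+(-c\zeta;x)\le(1+2Cc\xi)(|y|^2-cp^2)$.
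\end{proof}

\noindent
We can now prove the main result.

\begin{theorem}\label{main}
Assume (\ref{start}), and let the $s_k$ be Galerkin corrections with $\eta_k\le\eta_*<1/2$. There is a constant $K$, depending only on $\eta_*$ and on upper bounds for $\xi_0$, $L_0$ and $N_0$, with the following property. For all $0\le j<k$, setting
\[ \nu^2=\xi_j+\max_{j\le i<k}\eta_i^2 , \]
we have
\begin{equation}\label{mainE}
\|E_k\|^2\le\|E_j\|^2+K\nu^2 ,
\end{equation}
and, for every $\rho\in(0,1/2]$,
\begin{equation}\label{mainL}
L_k\le\Big(1+\frac{K\nu^2}\rho\Big)\max\{L_j,1+\rho\},\qquad
\mu_k\ge\Big(1+\frac{K\nu^2}\rho\Big)^{-1}\min\{\mu_j,1-\rho\}.
\end{equation}
\end{theorem}
\begin{proof}
The value of $K$ may change from line to line. By (\ref{geom}), $\sum_{i\ge j}\xi_i\le K\xi_j$ and $\sum_i\sqrt{\xi_i}\le K$.

\emph{Step 1: coarse bounds.} Let $\zeta_*=\eta_*^2/(1-\eta_*^2)<1/3$, and take
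\[ c=6,\qquad \vartheta=\frac{1-3\zeta_*}4,\qquad \Lambda_0=\max\{L_0,1/\vartheta\}. \]
Then $1-\frac32\zeta_i-\frac3c-\vartheta\ge\vartheta$ and $c\zeta_i\le2$. Lemma \ref{step}(a) therefore applies at every step, and gives $\hP_i\le\Lambda_iG_i(2)$ with
\[ \Lambda_i\le\Lambda_{i+1}\le\Lambda_i+K\xi_i(\Lambda_i+N_i). \]
In particular $L_i\le3\Lambda_i$. Adding (\ref{T3}), we get
\[ \Lambda_{i+1}+N_{i+1}\le(1+K\sqrt{\xi_i})(\Lambda_i+N_i). \]
Hence
\begin{equation}\label{c1}
L_i\le K,\qquad N_i\le K\qquad\text{for all } i .
\end{equation}
Next we apply Lemma \ref{step}(b) repeatedly from index $j$, with $c=3/2$, $\vartheta=1/2$ and initial value $\mu=\min\{\mu_j,1/4\}$. Each step divides $\mu$ by at most $1+K\xi_i$. Thus
\begin{equation}\label{c2}
\mu_k\ge\min\{\mu_j,1/4\}/K .
\end{equation}

\emph{Step 2: proof of (\ref{mainL}).} If $\nu^2>\rho/64$, then (\ref{mainL}) follows from (\ref{c1}) and (\ref{c2}) by enlarging $K$. Let then $\nu^2\le\rho/64$, and take
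\[ c=24/\rho,\qquad\vartheta=\rho/8,\qquad\Lambda=\max\{L_j,1+\rho\},\qquad\mu=\min\{\mu_j,1-\rho\}. \]
For $j\le i<k$ we have $\zeta_i\le\frac43\nu^2\le\rho/48$, so that $c\zeta_i\le32\nu^2/\rho\le1/2$. Moreover
\[ \Lambda\Big(1-\frac{3\zeta_i}2-\frac3c-\vartheta\Big)\ge(1+\rho)\Big(1-\frac\rho2\Big)\ge1,\qquad
\mu\Big(1+\frac3{2c}\Big)\le(1-\rho)\Big(1+\frac\rho{16}\Big)\le1-\vartheta . \]
These conditions persist when $\Lambda$ increases and $\mu$ decreases, so both parts of Lemma \ref{step} apply for $i=j,\dots,k-1$. By (\ref{c1}), step $i$ changes $\Lambda$ and $\mu$ by a factor of at most $\exp(K\xi_i/\rho)$. Since $\xi_j/\rho\le\nu^2/\rho\le1/64$, the product of these factors is at most $1+K\nu^2/\rho$. Replacing $G_k(\pm c\zeta_{k-1};x)$ by $|x|_k^2$ costs one more factor of at most $1+64\nu^2/\rho$. This proves (\ref{mainL}).

\emph{Step 3: proof of (\ref{mainE}).} Let $\epsilon=\max\{\|E_j\|,\nu\}$ and $\rho=\min\{\epsilon,1/2\}$. By (\ref{c1}) we have $\epsilon\le K$, and hence $\nu\le\epsilon\le K\rho$. Also $\max\{L_j,1+\rho\}\le1+\epsilon$ and $\min\{\mu_j,1-\rho\}\ge1-\epsilon$. So (\ref{mainL}) gives $\|E_k\|\le\epsilon+K\nu^2/\rho$, and
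\[ \|E_k\|^2\le\epsilon^2+2K\nu^2\,\frac\epsilon\rho+K^2\nu^2\,\frac{\nu^2}{\rho^2}\le\|E_j\|^2+K'\nu^2 \]
for a constant $K'$ of the same kind.
\end{proof}

\noindent
Since $\theta_j-\lambda_1=e_j\tp(A-\lambda_1I)e_j\le(\lambda_n-\lambda_1)\|e_j\|^2$, the theorem can be compared directly with (\ref{old}).

\begin{corollary}\label{exactcor}
Assume (\ref{start}), and let the correction equations be solved exactly. There is a constant $K'$, independent of $j$ and $k$, such that for all $j<k$
\[ \|E_k\|\le\|E_j\|+K'\min\Big\{\|e_j\|,\ \frac{\|e_j\|^2}{\|E_j\|}\Big\}. \]
\end{corollary}
\begin{proof}
Use (\ref{mainE}) and $\sqrt{a^2+b}\le a+\min\{\sqrt b,\,b/(2a)\}$ for $a,b\ge0$.
\end{proof}

\begin{remark}
The condition on $\eta_k$ can be secured by a fixed number of PCG iterations. Let $\bar\kappa=\max\{L_0,1\}/\min\{\mu_0,1\}$. If $\eta_i\le1/4$ for $i<k$, then (\ref{mainL}) with $\rho=1/2$ gives $\kappa_k\le K_1\bar\kappa$, where $K_1$ depends only on upper bounds for $\xi_0,L_0,N_0$. After $m$ iterations with preconditioner $P_k$, the standard PCG estimate is $\eta_k\le2\exp(-2m/\sqrt{\kappa_k})$. By induction, any $m\ge2\sqrt{K_1\bar\kappa}$ gives $\eta_k\le1/4$ for all $k$.
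\end{remark}

\subsection{Further eigenpairs and limited memory}
Suppose that $v_1,\dots,v_{l-1}$ are deflated exactly and that $\lambda_l<\lambda_{l+1}$. The vectors $s_k$ and $b_k$ then lie in the orthogonal complement of the deflated vectors, so the update (\ref{bfgs}) commutes with compression to this subspace. The results of this section and of the next hold there, with $\lambda_l,\lambda_{l+1}$ in place of $\lambda_1,\lambda_2$.

In the implementation of \cite{BM}, only the last $k_{\max}$ updates are applied to $\hP_0$. Theorem \ref{main} covers this case, because it does not require $s_k$ to be computed with $P_k$. We start it at index $j=k-k_{\max}$ with the matrix $\hP_0$, and it compares $P_kJ_k$ with $\Pi_j\hP_0\Pi_jJ_j$. The initial values of $L$ and $N$ are at most $(\lambda_n-\lambda_1)\|\hP_0\|$, so the constant is independent of $k$ and of $k_{\max}$.

\section{PCG solution of the correction equation}
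In this section $s_k$ is the result of $m_k\ge1$ PCG iterations, started from zero and preconditioned by the full-memory matrix $P_k$. We measure the quality of the preconditioner by
\[ \psi_k=\tr(P_kJ_k)-\ln\det(P_kJ_k)-(n-1)=\sum_{i=1}^{n-1}(\omega_i-1-\ln\omega_i), \]
where the $\omega_i$ are the eigenvalues of $P_kJ_k$. The terms of the sum are nonnegative, and $\ln\omega\le\omega/2$. Hence
\begin{equation}\label{psib}
\tr(P_kJ_k)\le2(\psi_k+n),\qquad L_k\le2(\psi_k+1),\qquad\mu_k\ge e^{-\psi_k-1}.
\end{equation}
The function $\psi$ is that of \cite{BN}, applied here to the preconditioner and not to its inverse. The next lemma shows that, for a frozen Jacobian, the update does not increase it, however inaccurate the inner solve may be.

\begin{lemma}\label{pcg}
Let $\widetilde P=\Pi\hP_+\Pi$, and let $\widetilde\psi$ be defined like $\psi$ with $\widetilde PJ$ in place of $PJ$. Then $D:=\psi-\widetilde\psi\ge0$. If $m_k\ge2$, then also $\eta^2\le\frac14(\kappa-1)^2D$.
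\end{lemma}
\begin{proof}
Let $z=Pb$ and $\chi=b\tp z/\tau$. Let $\phi$ be the angle between $s$ and $z$ in the $P^{-1}$ inner product. On $\U_k$,
\[ \widetilde P=P+(1+\chi)\frac{ss\tp}\tau-\frac{zs\tp+sz\tp}\tau . \]
The PCG residual $g$ is orthogonal to the Krylov subspace, which contains $z$. Hence $z\tp Js=z\tp b=\chi\tau$, and
\[ \tr(\widetilde PJ)=\tr(PJ)+1-\chi . \]
The usual determinant formula for the BFGS update gives
\[ \frac{\det\widetilde P}{\det P}=\frac{s\tp P^{-1}s}\tau=\frac1{\chi\cos^2\phi}. \]
Therefore
\[ D=(\chi-1-\ln\chi)-\ln\cos^2\phi\ge\sin^2\phi . \]

Now let $m_k\ge2$. Denote by $s^*$ the exact correction and by $s'$ the first PCG iterate. Then $s'$ is the $J$-orthogonal projection of $s$ onto the span of $z$, so
\[ \|s-s'\|_J^2\le L\min_a\|s-az\|_{P^{-1}}^2=L\sin^2\phi\,\|s\|_{P^{-1}}^2\le\kappa\tau D . \]
A preconditioned steepest descent step from $s'$ stays in the Krylov subspace of dimension two. Thus
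\[ |g|^2=\|s^*-s\|_J^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|s^*-s'\|_J^2=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\big(|g|^2+\|s-s'\|_J^2\big). \]
Solving for $|g|^2$ gives $|g|^2\le\frac14(\kappa-1)^2\tau D$. The claim follows from $\eta^2\le|g|^2/\tau$.
\end{proof}

\begin{theorem}\label{pcgthm}
Assume (\ref{start}), and let the corrections be computed as above, with arbitrary $m_k\ge1$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\eta_k\le\eta_*<1$ for all $k$;
\item[(ii)] $\xi_0$ is below a positive threshold, which depends only on $n$ and on upper bounds for $\psi_0$ and $N_0$.
\end{enumerate}
Then $\theta_k\to\lambda_1$ at least linearly, $\sup_k\kappa_k<\infty$, and
\[ \psi_k\le\psi_0+K'\sqrt{\xi_0}\qquad\text{for all }k . \]
If $m_k\ge2$ for all $k$, then also
\[ \sum_k\frac{\xi_{k+1}}{\xi_k}\le K',\qquad \xi_k\le\Big(\frac{K'}k\Big)^k\xi_0\quad(k\ge1). \]
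The constant $K'$ depends on $n$, on upper bounds for $\xi_0,\psi_0,N_0$ and, in case (i), on $\eta_*$.
\end{theorem}
\begin{proof}
For $y\in\U_k$ we have $\|Ty-y\|_{\hP_+}=\sqrt{N\tau}\,|t|$. Here $|t|\le|y|$, and $|t|\le\|Ty\|_{\hP_+}$ by (\ref{form}). Let $\widetilde\omega_i$ and $\omega_i^+$ be the ordered eigenvalues of $\widetilde PJ$ and $P_+J_+$. By (\ref{T1}) and the Courant-Fischer theorem,
\[ \frac{\widetilde\omega_i}{(1+C\xi)(1+\sqrt{N\tau})^2}\le\omega_i^+\le(1+C\xi)\big(\sqrt{\widetilde\omega_i}+\sqrt{N\tau}\big)^2 . \]
Hence
\[ \omega_i^+\le\widetilde\omega_i+C\sqrt\xi\,(\widetilde\omega_i+N),\qquad -\ln\omega_i^+\le-\ln\widetilde\omega_i+C\sqrt\xi\,(1+N). \]
Set $S_k=1+\psi_k+N_k$. We sum over $i$, and use Lemma \ref{pcg} and the first bound of (\ref{psib}) for $\widetilde PJ$. This gives the first inequality below, with $C_n$ depending also on $n$. The second then follows from (\ref{T3}) and (\ref{psib}), after enlarging $C_n$:
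\begin{equation}\label{rec}
\psi_{k+1}\le\psi_k-D_k+C_n\sqrt{\xi_k}\,S_k,\qquad S_{k+1}\le(1+C_n\sqrt{\xi_k})\,S_k .
\end{equation}

In case (i), (\ref{geom}) gives $\sum_k\sqrt{\xi_k}\le K'\sqrt{\xi_0}$, so $S_k\le K'$.

In case (ii), let $\xi_0\le1$, and let $\bar S$ be an upper bound for $S_0$. Suppose that $S_i\le2\bar S$ for $i\le k$. By (\ref{psib}), $\kappa_i\le\widehat\kappa$ for some $\widehat\kappa$ depending only on $\bar S$. Already one PCG iteration gives $\eta_i\le(\widehat\kappa-1)/(\widehat\kappa+1)$. Thus $\xi_{i+1}\le q\xi_i$ for $i\le k$, with $q<1$ depending only on $\bar S$, and
\[ S_{k+1}\le\bar S\exp\Big(\frac{C_n\sqrt{\xi_0}}{1-\sqrt q}\Big). \]
This is at most $2\bar S$ if $\xi_0$ is small enough. By induction, we are back in case (i).

In both cases, summing (\ref{rec}) gives $\psi_k+\sum_{i<k}D_i\le\psi_0+K'\sqrt{\xi_0}$, and (\ref{psib}) bounds $\kappa_k$. If $m_k\ge2$, Lemma \ref{pcg} yields $\sum_k\eta_k^2\le K'$. By (\ref{rate}), $\xi_{k+1}/\xi_k\le\eta_k^2+\xi_k$, so these ratios are summable. The last bound follows from the inequality between the arithmetic and geometric means.
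\end{proof}

\begin{remark}
The usual stopping test $\|g_k\|\le\tau_{PCG}\|r_k\|$ implies (i) for any $\tau_{PCG}<1$. Indeed, $\tau_k\ge\|J_ks_k\|^2/(\lambda_n-\lambda_1)$ and $|b_k|_k^2\le\|r_k\|^2/\alpha$, so that $1-\eta_k^2\ge(1-\tau_{PCG})^2\alpha/(\lambda_n-\lambda_1)$. Case (ii) covers inner solves that are cut off by an iteration limit.
\end{remark}

\section{Sharpness of the main theorem}
\subsection{The role of the outer error}
Let $A=\diag(1,2,2)$, $f=(0,0,1)\tp$ and $u_0=(\cos\varphi,\sin\varphi,0)\tp$, with $\varphi\to0^+$. The vector $\ell=(-\sin\varphi,\cos\varphi,0)\tp$ completes an orthonormal basis. Write $\varepsilon_k=\theta_k-1$, so that $\varepsilon_0=\sin^2\varphi\sim\|e_0\|^2$. We have $J_0\ell=(1-2\varepsilon_0)\ell$ and $J_0f=(1-\varepsilon_0)f$. The vector $b_0$ and the exact correction $s_0$ are multiples of $\ell$, and $\|s_0\|\sim\varphi$. For this correction, $\varepsilon_1=O(\varepsilon_0^2)$ by (\ref{rate}).

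First take $\hP_0=\diag(1,1,2)$. Then $f$ is an eigenvector of $P_kJ_k$ for $k=0,1$, with eigenvalue $2(1-\varepsilon_k)$. For small $\varphi$ we get $\|E_0\|=1-2\varepsilon_0$ and $\|E_1\|\ge1-2\varepsilon_1$. Hence
\[ \|E_1\|\ge\|E_0\|+(2+o(1))\|e_0\|^2 . \]

Next take $\hP_0=J_0^\dagger+u_0u_0\tp+\frac12(u_0f\tp+fu_0\tp)$, where $J_0^\dagger$ is the pseudoinverse. This matrix is SPD, and $E_0=0$. In the orthonormal basis $f$, $x=T\ell/\beta_0$ of $\U_1$, the matrix $J_1$ is diagonal and tends to the identity. By (\ref{bfgs}), $|f\tp\hP_1x|=\|s_0\|/(2\beta_0)$. Hence
\[ \|E_1\|\ge(\tfrac12+o(1))\|e_0\| . \]
So neither exponent in Corollary \ref{exactcor} can be increased, and neither can the power of $\xi_j$ in (\ref{mainE}).

\subsection{The role of the inner error}
Keep $A$ and $u_0$ as above, and fix a small $\epsilon>0$. Choose a basis $f_1,f_2$ of $\U_0$, orthonormal for $\ip\cdot\cdot_0$, such that $b_0$ is a multiple of $f_1+\epsilon f_2$. Let $\hP_0u_0=u_0$, and let the quadratic form of $\hP_0$ on $\U_0$ have matrix $\diag(1/2,2)$ in this basis. Then $\|E_0\|=1$.

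One PCG iteration gives $s_0=az$, where $z=P_0b_0$ and $a=2(1+4\epsilon^2)/(1+16\epsilon^2)$. Its relative error is $\eta_0=3\epsilon+O(\epsilon^3)$. The update is $\widetilde P=P_0+(a-1)zz\tp/b_0\tp z$, so
\[ f_2\tp\widetilde Pf_2=2+8\epsilon^2+O(\epsilon^4). \]
Testing $\hP_1$ on $Tf_2$ and using (\ref{T1}), we find
\[ \liminf_{\varphi\to0}\|E_1\|\ge\|E_0\|+\tfrac89\eta_0^2+O(\eta_0^4). \]
Thus the term $\eta_i^2$ in (\ref{mainE}) has the right order, even for PCG. The example also shows that (\ref{old}) fails for inexact solves with a fixed tolerance, however small.

\subsection{The threshold}
Finally, the assumption $\eta_*<1/2$ cannot be relaxed in Theorem \ref{main}.

\begin{proposition}\label{threshold}
Let $n=3$, and let $A$, $u_0$, $\hP_0$ be any data satisfying (\ref{start}). There are Galerkin corrections with $\eta_k=1/2$ for all $k$ such that $\sup_k\|E_k\|=\infty$.
\end{proposition}
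\begin{proof}
The plane $\U_k$ contains exactly two vectors $\hat g$ with $|\hat g|_k=1$ and $\ip{\hat g}{d_k}_k=1/2$. We call them admissible. Let $\pi_k$ be the larger of the two values of $\hat g\tp\hP_k\hat g$, and let $\hat g_k$ attain it. Define
\[ g_k=\tfrac12|b_k|_k\,\hat g_k,\qquad s_k=J_k^{-1}(b_k-g_k). \]
Then $\ip{b_k-g_k}{g_k}_k=0$, so $s_k$ is a Galerkin correction. It has $\eta_k=1/2$ and $\gamma=\hat g_k/\sqrt3$. By (\ref{geom}), $\xi_k\to0$ geometrically.

Suppose that $L_k$ is bounded. Then $\pi_k\le L_k$ is bounded, and so is $N_k$ by (\ref{T3}). Take $y=-\frac{\sqrt3}2h+\frac12\hat g_k$. For this vector $t=-\sqrt3/2$ and $w=\hat g_k$, so (\ref{form}) gives
\[ \|Ty\|_{\hP_{k+1}}^2=\tfrac34+\pi_k+o(1)\qquad(k\to\infty). \]
By (\ref{T1}) and (\ref{T2}), $|Ty|_{k+1}\to1$ and $\ip{Ty}{d_{k+1}}_{k+1}\to1/2$. Hence $Ty$ lies within $o(1)$, in the norm $|\cdot|_{k+1}$, of an admissible vector for step $k+1$. It follows that $\pi_{k+1}\ge\pi_k+\frac34-o(1)$, which contradicts the boundedness of $\pi_k$.
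\end{proof}

\section{Concluding remarks}
For Galerkin corrections whose relative energy error is bounded by a constant below $1/2$, the total deterioration of the preconditioners (\ref{bfgs}) is controlled by the initial eigenvalue error and the square of the largest inner error. This holds whenever $\theta_0<(\lambda_1+\lambda_2)/2$, and the orders of both terms and the threshold are optimal. For PCG with the full-memory update, bounded condition numbers persist up to tolerance one. With at least two inner iterations the outer convergence is then superlinear, which is consistent with the reduction in outer iterations observed in \cite{BM}.

Two questions remain open. We do not know whether, for PCG, the bounds can be made independent of $n$ at tolerances of $1/2$ or more. We also do not know whether the smallness of $\xi_0$ in Theorem \ref{pcgthm}(ii) can be removed.

\end{document}
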